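\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Res}{\mathcal{R}}

\title{A short proof of the first-order complexity of an inexact linearized ADMM for nonsmooth nonconvex optimization with nonlinear equality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns two-block nonsmooth nonconvex problems with constraints $F(x)+Gy=0$ and $y\in\Y$. We give a short proof of the $\mathcal{O}(\epsilon^{-2})$ complexity theorem of El Bourkhissi and Necoara for their inexact linearized ADMM. The proof consists of two elementary lemmas and one summation. It needs neither a decreasing Lyapunov function nor a bound on the subdifferential of the augmented Lagrangian, and it gives a smaller constant. For $\Y=\R^p$, we obtain the theorem under its original hypotheses. For other sets $\Y$, the theorem is false as printed, already when $\Y$ is a line. We prove it for these sets with the rank condition on $G$ imposed on the tangent spaces of $\Y$, and we show by periodic orbits that this correction is necessary.
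\end{abstract}

\section{Introduction}

Nonlinear model predictive control and matrix factorization both lead to problems in which a nonsmooth block of variables is tied to a smooth block by a nonlinear equation:
\begin{equation}\label{prob}
\min_{x\in\R^n,\ y\in\Y}\ f(x)+g(x)+h(y)\qquad\text{s.t.}\qquad F(x)+Gy=0 .
\end{equation}
Here $f$, $h$ and $F:\R^n\to\R^m$ are continuously differentiable, $g$ is proper and lower semicontinuous, $G\in\R^{m\times p}$, and $\Y\subseteq\R^p$ is nonempty and closed. No convexity is assumed. For this problem, El Bourkhissi and Necoara \cite{EN} proposed an inexact linearized ADMM (iL-ADMM). Their main result, \cite[Theorem 2]{EN}, states that with a fixed penalty above an explicit threshold, the method finds an $\epsilon$-KKT point in $\mathcal{O}(\epsilon^{-2})$ iterations. That theorem is our subject. We do not treat the further rates in \cite{EN} under the Kurdyka--\L{}ojasiewicz property.

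\medskip
\noindent\textit{Related work.}
Controlling the multiplier step by the steps of a smooth unconstrained block is a standard idea in nonconvex ADMM \cite{LP,HLR,WYZ}, and we use it too. When that block is linearized, the bound involves two consecutive steps. The usual remedy is to add a memory term to the augmented Lagrangian and show that the resulting Lyapunov function decreases; see \cite{BN} for linear constraints and \cite{BST,CHT,HP} for nonlinear ones. The proof in \cite{EN} follows this route through five lemmas.

The closest earlier argument, and the simplest we know, is that of Hien and Papadimitriou \cite[Propositions 1--3 and 5]{HP}. They allow several blocks and general surrogates, but require exact subproblem solutions and $\Y=\R^p$. They already estimate the three KKT residuals separately, as we do.

Set constraints have recently been treated for other ADMM schemes with linear coupling. Si, Deng and Huang \cite{SDH} split the multiplier step into tangent and normal parts, and our Lemma~\ref{lem:feas} is analogous to their tangent estimate. Lin, Yang, Chen and Ma \cite{LYCM} bound the cumulative dual ascent under a subtransversality condition, within a Lyapunov analysis. Closing a loop of inequalities between norms of whole sequences is the small-gain idea of control theory, used in optimization in, e.g., \cite{NOS}.

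\medskip
\noindent\textit{Contributions:}

\smallskip
\noindent\textbf{(i)} We give a short, self-contained proof. With the multiplier frozen, an iteration is a descent sweep whose stationarity error is exactly the KKT stationarity error. Over the whole run, the multiplier updates give back at most half of the guaranteed descent, up to an initial term. The theorem follows from these two facts.

\smallskip
\noindent\textbf{(ii)} We keep the algorithm and the penalty threshold of \cite{EN} and obtain a stronger conclusion. The squared KKT residuals are summable, and one factor of the iteration bound disappears.

\smallskip
\noindent\textbf{(iii)} We show that \cite[Theorem 2]{EN} cannot be proved as printed for general $\Y$, because it is false. We change one hypothesis: the lower bound $\sigma$ on the singular values of $G$ must hold on the tangent spaces of $\Y$. This changes nothing when $\Y=\R^p$, which is the case in both applications tested in \cite{EN}. For the manifolds considered there, a counterexample exists whenever $G$ fails to map some tangent space onto $\R^m$.

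\medskip
In comparison with \cite{EN}, the Lyapunov decrease (Lemma 6 there) and the bound on the full primal--dual subdifferential (Lemma 7 there) are no longer needed, and no multiplier step enters the stationarity estimate. In comparison with \cite{HP}, there is no auxiliary monotone sequence to construct and bound from below, and stationarity follows from one comparison of gradients per block.

Section~\ref{sec:pre} fixes the notation and assumptions, and Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:conv} contains the whole proof. Section~\ref{sec:ex}, on which the proof does not depend, gives the counterexamples.

\section{Preliminaries}\label{sec:pre}

Norms are Euclidean or spectral, $\partial$ is the limiting subdifferential, and $N_\Y$ is the limiting normal cone. We write $\Pi(y)$ for the orthogonal projector onto $N_\Y(y)^\perp$, which is the tangent space when $\Y$ is a manifold. The linearization of a differentiable map $\phi$ at $\bar u$ is $l_\phi(u;\bar u)$. We use two textbook rules for a $\mathcal{C}^1$ function $\phi$ \cite[Exercise 8.8 and Theorem 6.12]{RW}: $\partial(g+\phi)=\partial g+\nabla\phi$, and $-\nabla\phi(y)\in N_\Y(y)$ whenever $y$ minimizes $\phi$ over $\Y$.

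\begin{definition}[$\epsilon$-KKT points]
A pair $(x,y)\in\dom g\times\Y$ is an $\epsilon$-KKT point, or $\epsilon$-first-order solution, of \eqref{prob} if for some $\lambda\in\R^m$ the three numbers
\[
\dist\big(-\nabla f(x)-\nabla F(x)^T\lambda,\partial g(x)\big),\qquad
\dist\big(-\nabla h(y)-G^T\lambda,N_\Y(y)\big),\qquad
\|F(x)+Gy\|
\]
are at most $\epsilon$. We denote the Euclidean norm of this triple by $\Res(x,y,\lambda)$.
\end{definition}

Fix compact sets $\mathcal{S}_x\subseteq\dom g$ and $\mathcal{S}_y\subseteq\Y$, which will contain the iterates.

\begin{assumption}\label{as:smooth}
The maps $\nabla f$ and $\nabla F$ are Lipschitz on $\mathcal{S}_x$, and $\nabla h$ is $L_h$-Lipschitz on $\mathcal{S}_y$.
\end{assumption}

\begin{assumption}\label{as:cone}
For a radius $R$, specified in Section~\ref{sec:alg}, there is $\kappa>0$ such that
\[
\dist\big(v,N_\Y(y')\big)\le\kappa\|y-y'\|\qquad\text{for all } y,y'\in\mathcal{S}_y \text{ and } v\in N_\Y(y)\text{ with }\|v\|\le R .
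\]
\end{assumption}

In \cite{EN}, the normal cones are truncated to bounded sets containing the normals of length at most $R$, and these sets are required to be $\kappa$-Lipschitz in the Hausdorff distance. That requirement implies Assumption~\ref{as:cone} with the same $\kappa$.

\begin{assumption}\label{as:rank}
There is $\sigma>0$ such that $\|\Pi(y)G^T\mu\|\ge\sigma\|\mu\|$ for all $y\in\mathcal{S}_y$ and $\mu\in\R^m$.
\end{assumption}

This is the hypothesis that we change. The condition in \cite{EN} is
\begin{equation}\label{oldrank}
\|G^T\mu\|\ge\sigma\|\mu\|\qquad\forall\mu\in\R^m,
\end{equation}
and the two coincide when $\Y=\R^p$, since then $\Pi(y)=I$.

For $\rho>0$, the augmented Lagrangian $\Lag_\rho$ and its linearized version $\bar\Lag_\rho$ are given by
\begin{align*}
\psi_\rho(x,y,\lambda)&=f(x)+\langle\lambda,F(x)+Gy\rangle+\tfrac\rho2\|F(x)+Gy\|^2,\\
\Lag_\rho(x,y,\lambda)&=g(x)+h(y)+\psi_\rho(x,y,\lambda),\\
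\bar\Lag_\rho(x,y,\lambda;\bar x,\bar y)&=g(x)+l_h(y;\bar y)+l_f(x;\bar x)+\langle\lambda,l_F(x;\bar x)+Gy\rangle+\tfrac\rho2\|l_F(x;\bar x)+Gy\|^2 .
\end{align*}

\section{The inexact linearized ADMM algorithm}\label{sec:alg}

Write $z_k=(x_k,y_k,\lambda_k)$, $\Delta x_k=x_k-x_{k-1}$, $\Delta y_k=y_k-y_{k-1}$ and $r_k=F(x_k)+Gy_k$. Iteration $k$ uses the models
\[
U_k(x)=\bar\Lag_\rho(x,y_{k-1},\lambda_{k-1};x_{k-1},y_{k-1}),\qquad
V_k(y)=\bar\Lag_\rho(x_k,y,\lambda_{k-1};x_k,y_{k-1}).
\]
With $J_k=\nabla F(x_{k-1})$, they can be written as
\begin{align}
U_k(x)&=g(x)+h(y_{k-1})+\psi_\rho(z_{k-1})+\langle\nabla_x\psi_\rho(z_{k-1}),x-x_{k-1}\rangle+\tfrac\rho2\|J_k(x-x_{k-1})\|^2,\label{U}\\
V_k(y)&=g(x_k)+l_h(y;y_{k-1})+\psi_\rho(x_k,y,\lambda_{k-1}).\label{V}
\end{align}
The following is Algorithm 1 of \cite{EN}, including the descent condition imposed in Remark 3 there.

\medskip
\noindent\textbf{Algorithm 1 (iL-ADMM).} Given $z_0$ and $\rho,\alpha,\beta_0,\theta_0>0$, repeat for $k=1,2,\dots$:

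\smallskip
\noindent\emph{Step 1.} Find $\beta_k\ge\beta_0$ and $x_k$ such that
\begin{gather}
U_k(x_k)+\tfrac{\beta_k}2\|\Delta x_k\|^2\le U_k(x_{k-1}),\label{xdesc}\\
\|s_k\|\le\alpha\|\Delta x_k\|\quad\text{for some } s_k\in\partial U_k(x_k)+\beta_k\Delta x_k,\label{xstat}\\
\psi_\rho(x_k,y_{k-1},\lambda_{k-1})\le\psi_\rho(z_{k-1})+\langle\nabla_x\psi_\rho(z_{k-1}),\Delta x_k\rangle+\tfrac{\beta_k}4\|\Delta x_k\|^2.\label{xtest}
\end{gather}
\emph{Step 2.} Find $\theta_k\ge\theta_0$ and a minimizer $y_k$ of $V_k(y)+\frac{\theta_k}2\|y-y_{k-1}\|^2$ over $\Y$ such that
\begin{equation}\label{ytest}
h(y_k)\le l_h(y_k;y_{k-1})+\tfrac{\theta_k}4\|\Delta y_k\|^2.
\end{equation}
\emph{Step 3.} Set $\lambda_k=\lambda_{k-1}+\rho r_k$.

\medskip
As in \cite[Assumption 3 and Remark 2]{EN}, we consider a bounded run.

\begin{assumption}\label{as:bdd}
All $z_k$, $k\ge0$, lie in $\mathcal{S}_x\times\mathcal{S}_y\times\mathbb{B}$ for some closed ball $\mathbb{B}$, and $\beta:=\sup_k\beta_k$ and $\theta:=\sup_k\theta_k$ are finite.
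\end{assumption}

Let $M_F$ bound $\|\nabla F\|$ on $\mathcal{S}_x$, and let $L_\psi$ be a Lipschitz constant of $\nabla\psi_\rho$ on $\mathcal{S}_x\times\mathcal{S}_y\times\mathbb{B}$. Such a constant exists because $\nabla\psi_\rho$ is formed by sums and products of bounded Lipschitz maps. By \eqref{V} and Step 3, the optimality condition of Step 2 is
\begin{equation}\label{normal}
v_k:=-\nabla h(y_{k-1})-G^T\lambda_k-\theta_k\Delta y_k\in N_\Y(y_k).
\end{equation}
The vectors $v_k$ are bounded. As in \cite{EN}, the radius $R$ in Assumption~\ref{as:cone} is a bound on their norms.

\section{Convergence analysis for iL-ADMM}\label{sec:conv}

Assumptions \ref{as:smooth}--\ref{as:bdd} are in force throughout this section. We set
\[
\Lag_k=\Lag_\rho(z_k),\qquad a=\theta+\max\{L_h,\kappa\},\qquad c_0=L_\psi+\alpha+\beta+\rho M_F^2+L_h+\theta .
\]

\subsection{Estimates for one iteration}

We first examine Steps 1 and 2 with the multiplier frozen at $\lambda_{k-1}$.

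\begin{lemma}[Descent and stationarity]\label{lem:sweep}
For all $k\ge1$,
\begin{gather}
\tfrac{\beta_0}4\|\Delta x_k\|^2+\tfrac{\theta_0}4\|\Delta y_k\|^2\le\Lag_{k-1}-\Lag_k+\rho\|r_k\|^2,\label{descent}\\
\Res(z_k)^2\le c_0^2\big(\|\Delta x_k\|^2+\|\Delta y_k\|^2\big)+\|r_k\|^2.\label{resid}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Phi=\Lag_\rho(\cdot,\cdot,\lambda_{k-1})$. By \eqref{U}, \eqref{xtest} and \eqref{xdesc}, and then by \eqref{V}, \eqref{ytest} and the minimality of $y_k$,
\begin{align*}
\Phi(x_k,y_{k-1})&\le U_k(x_k)+\tfrac{\beta_k}4\|\Delta x_k\|^2\le\Phi(x_{k-1},y_{k-1})-\tfrac{\beta_k}4\|\Delta x_k\|^2,\\
\Phi(x_k,y_k)&\le V_k(y_k)+\tfrac{\theta_k}4\|\Delta y_k\|^2\le\Phi(x_k,y_{k-1})-\tfrac{\theta_k}4\|\Delta y_k\|^2.
\end{align*}
Since $\Phi(x_{k-1},y_{k-1})=\Lag_{k-1}$ and $\Phi(x_k,y_k)=\Lag_k-\rho\|r_k\|^2$, adding gives \eqref{descent}.

By \eqref{U} and \eqref{xstat}, some $\xi\in\partial g(x_k)$ satisfies $\|\xi+\nabla_x\psi_\rho(z_{k-1})\|\le(\alpha+\beta+\rho M_F^2)\|\Delta x_k\|$. Step 3 gives the classical identity $\nabla f(x_k)+\nabla F(x_k)^T\lambda_k=\nabla_x\psi_\rho(x_k,y_k,\lambda_{k-1})$. Both gradients of $\psi_\rho$ are taken at the same multiplier, so
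\[
\|\xi+\nabla f(x_k)+\nabla F(x_k)^T\lambda_k\|\le(L_\psi+\alpha+\beta+\rho M_F^2)\,\|(\Delta x_k,\Delta y_k)\|.
\]
For the second block, put $e_k=\nabla h(y_k)+G^T\lambda_k+v_k$. By \eqref{normal},
\begin{equation}\label{e}
\|e_k\|=\|\nabla h(y_k)-\nabla h(y_{k-1})-\theta_k\Delta y_k\|\le(L_h+\theta)\|\Delta y_k\|.
\end{equation}
The last two displays give \eqref{resid}.
\end{proof}

The same error $e_k$ also controls the infeasibility of the next iterate.

\begin{lemma}[Feasibility]\label{lem:feas}
For all $k\ge2$, we have $\rho\sigma\|r_k\|\le a\big(\|\Delta y_k\|+\|\Delta y_{k-1}\|\big)$.
\end{lemma}

\begin{proof}
Substituting $\lambda_k=\lambda_{k-1}+\rho r_k$ in \eqref{normal} gives
\[
\rho\,G^Tr_k=v_{k-1}-v_k-e_{k-1}-\theta_k\Delta y_k .
\]
Apply $\Pi(y_k)$. This projector vanishes on $N_\Y(y_k)$. Hence it annihilates $v_k$, and
\[
\|\Pi(y_k)v_{k-1}\|\le\dist\big(v_{k-1},N_\Y(y_k)\big)\le\kappa\|\Delta y_k\|
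\]
by Assumption~\ref{as:cone}. Assumption~\ref{as:rank} and \eqref{e} now yield $\rho\sigma\|r_k\|\le(\kappa+\theta)\|\Delta y_k\|+(L_h+\theta)\|\Delta y_{k-1}\|$.
\end{proof}

\subsection{First-order convergence rate}

We state the result with the constants of \cite{EN}:
\[
c=c_0+\|G\|+\rho^{-1},\qquad\underline\gamma=\min\{4\beta_0,\theta_0\},\qquad P_k=\Lag_k+\tfrac{\theta_k}8\|\Delta y_k\|^2 .
\]
The function $\Lag_\rho$ is lower semicontinuous and the iterates lie in a compact set, so $\{\Lag_k\}$ is bounded from below. Let $\bar P$ be any finite lower bound of $\{P_k\}_{k\ge1}$. The numbers $P_k$ serve only to express the bound in its original form.

\begin{theorem}[First-order complexity]\label{thm:main}
Let Assumptions \ref{as:smooth}--\ref{as:bdd} hold, and let
\begin{equation}\label{rho}
\rho\ge\frac{32\,(\theta+\max\{L_h,\kappa\})^2}{\theta_0\sigma^2}.
\end{equation}
Then
\begin{equation}\label{main}
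\sum_{k=2}^\infty\Res(z_k)^2\le\frac{16c^2(P_1-\bar P)}{\underline\gamma}.
\end{equation}
In particular, for every $\epsilon>0$ and every positive integer $K\ge16c^2(P_1-\bar P)/(\underline\gamma\epsilon^2)$, one of the $K$ iterates $(x_k,y_k)$, $2\le k\le K+1$, is an $\epsilon$-KKT point of \eqref{prob}.
\end{theorem}

\begin{proof}
Fix $T\ge2$. Let $X$, $Y$ and $A$ be the sums over $2\le k\le T$ of $\|\Delta x_k\|^2$, $\|\Delta y_k\|^2$ and $\rho\|r_k\|^2$, respectively, and let $\delta=\frac{\theta_0}{16}\|\Delta y_1\|^2$. Lemma~\ref{lem:feas} and \eqref{rho} give $\rho\|r_k\|^2\le\frac{\theta_0}{16}(\|\Delta y_k\|^2+\|\Delta y_{k-1}\|^2)$. Summing this inequality, and summing \eqref{descent}, we get
\[
A\le\tfrac{\theta_0}8Y+\delta,\qquad\tfrac{\beta_0}4X+\tfrac{\theta_0}4Y\le\Lag_1-\Lag_T+A .
\]
Inserting the first bound in the second gives
\begin{equation}\label{budget}
\tfrac{\beta_0}4X+\tfrac{\theta_0}8Y+\delta\le\Lag_1+2\delta-\Lag_T\le P_1-\Lag_T .
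\end{equation}
The left side is at least $A$, and it is also at least $\underline\gamma(X+Y)/16$. Therefore \eqref{resid} yields
\[
\sum_{k=2}^T\Res(z_k)^2\le c_0^2(X+Y)+\frac A\rho\le\Big(\frac{16c_0^2}{\underline\gamma}+\frac1\rho\Big)(P_1-\Lag_T)\le\frac{16c^2}{\underline\gamma}(P_1-\Lag_T),
\]
where the last step uses $c^2\ge c_0^2+2c_0/\rho$ and $c_0\ge\underline\gamma$. By \eqref{budget}, $Y$ stays bounded as $T\to\infty$. Thus $\Delta y_T\to0$ and $\liminf_T\Lag_T\ge\bar P$, which proves \eqref{main}. For $K$ as stated, the smallest of the first $K$ terms in \eqref{main} is at most $\epsilon^2$.
\end{proof}

With the same indexing of the iterates, the bound in \cite[Theorem 2]{EN} is the one above multiplied by $(1+2a/\sigma)^2>1$. Moreover, \eqref{main} shows that $\Res(z_k)\to0$ along the whole sequence and that $\min_{2\le k\le K}\Res(z_k)=o(K^{-1/2})$.

\begin{remark}
Assumptions \ref{as:cone} and \ref{as:rank} enter the proof only through the inequality
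\[
\sigma^2\|\lambda_k-\lambda_{k-1}\|^2\le2a^2\big(\|\Delta y_k\|^2+\|\Delta y_{k-1}\|^2\big).
\]
Hence, for any closed set $\Y$, the proof also covers every run for which the estimate asserted in \cite[Lemma 5]{EN} is true.
\end{remark}

\section{Counterexamples under the original rank condition}\label{sec:ex}

The proof of \cite[Lemma 5]{EN} assumes only \eqref{oldrank}, and it bounds $\|v_k-v_{k-1}\|$ by the Hausdorff distance between the truncated normal cones. However, the Hausdorff distance bounds the distance from a point of one set to the \emph{nearest} point of the other. For an affine set $\Y$ it is zero, while $v_k$ can still vary. The next result shows that the statement itself fails.

We consider the sets covered by \cite[Lemma 2]{EN}, which include affine subspaces and spheres. These are the nonempty sets $\Y=\{y:H(y)=0\}$, where $\nabla H$ is $L_H$-Lipschitz on $\R^p$ and has full row rank on $\Y$. Their normal cone at $y$ is the range of $\nabla H(y)^T$. Since $\|\nabla H(y)^T\nu-\nabla H(y')^T\nu\|\le L_H\|\nu\|\|y-y'\|$, they satisfy both Assumption~\ref{as:cone} and its Hausdorff version.

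\begin{theorem}[Infeasible cycles]\label{thm:cycle}
Let $\Y$ be such a set, let $G$ satisfy \eqref{oldrank}, and let $\rho,\theta_0>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\Pi(\bar y)G^T$ is not injective for some $\bar y\in\Y$;
\item[(b)] $\Y$ is affine, with tangent projector $\Pi$, and $\rho s^2\le\theta_0$, where $s=\min_{\|\mu\|=1}\|\Pi G^T\mu\|$.
\end{enumerate}
Then there is a polynomial map $F:\R\to\R^m$ such that problem \eqref{prob} with $f=g=h=0$ is feasible, but Algorithm 1, with exactly solved subproblems, alternates between two infeasible points. Assumptions \ref{as:smooth}, \ref{as:cone} and \ref{as:bdd} hold for this run, with $\theta=L_h=\theta_0$ and with $\kappa$ independent of $\rho$.
\end{theorem}

\begin{proof}
We first find $\mu\ne0$ and $y_\pm\in\Y$, independent of $\rho$, with two properties:
\begin{itemize}
\item $\rho\,G(y_--y_+)=t\mu$ for some $t\in[0,1]$;
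\item $y_\pm$ is the unique minimizer over $\Y$ of $q_\pm(y)=\pm\langle\mu,Gy\rangle+\frac{\theta_0}2\|y-y_\mp\|^2$.
\end{itemize}
In case (a), choose $\mu\ne0$ and $\nu$ with $G^T\mu=\nabla H(\bar y)^T\nu$, scaled so that $L_H\|\nu\|<\theta_0$. For $y\in\Y$ we have $H(y)=H(\bar y)$, so $|\langle\mu,G(y-\bar y)\rangle|\le\frac12L_H\|\nu\|\|y-\bar y\|^2$. Thus $y_\pm=\bar y$ and $t=0$ have both properties. In case (b), choose any $\bar y\in\Y$ and a unit vector $\mu$ with $G\Pi G^T\mu=s^2\mu$, and put $y_\pm=\bar y\mp\Pi G^T\mu/(2\theta_0)$. Then $t=\rho s^2/\theta_0$, and the strongly convex functions $q_\pm$ satisfy $\Pi\nabla q_\pm(y_\pm)=0$.

By Hermite interpolation, choose $F$ with
\[
F(\pm1)=\pm\frac{2\mu}\rho-Gy_\pm,\qquad F'(\pm1)=\frac\mu{2\rho},\qquad F(0)=-G\bar y .
\]
Then $(0,\bar y)$ is feasible. Take $\theta_k=\theta_0$ and $\beta_k=\beta_0=\|\mu\|^2/(2\rho)$, and start from $z_+=(1,y_+,\mu)$. At this point,
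\[
\psi_\rho(z_+)=8\beta_0,\qquad\nabla_x\psi_\rho(z_+)=3\beta_0,\qquad\rho\|F'(1)\|^2=\beta_0/2 .
\]
In the variable $d=x-1$, the function $U_1(x)+\frac{\beta_0}2d^2$ equals $3\beta_0d+\frac34\beta_0d^2$ plus a constant. Its minimizer is $x=-1$, which therefore satisfies \eqref{xdesc} and \eqref{xstat}. Since $F(-1)+Gy_+=-(2+t)\mu/\rho$, condition \eqref{xtest} reads
\[
t(2+t)\beta_0\le8\beta_0-6\beta_0+\beta_0,
\]
which holds for $t\in[0,1]$.

The objective of Step 2 equals $q_-(y)+\frac\rho2\|G(y-y_-)\|^2$ plus a constant, so its unique minimizer is $y_-$. Condition \eqref{ytest} is trivial, and Step 3 gives the multiplier $\mu-2\mu=-\mu$. Thus $z_+$ is mapped to $z_-=(-1,y_-,-\mu)$. The conditions defining the construction are invariant under $(x,\mu,y_\pm)\mapsto(-x,-\mu,y_\mp)$, so $z_-$ is mapped back to $z_+$. Along this orbit, $\|r_k\|=2\|\mu\|/\rho>0$. Finally, the vectors $v_k$ in \eqref{normal} do not depend on $\rho$, so $R$ and $\kappa$ do not either.
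\end{proof}

In case (a), the right side of \eqref{rho} does not depend on $\rho$, so every sufficiently large $\rho$ gives a counterexample to \cite[Theorem 2]{EN}. This applies, for instance, to $G=-I$ and any sphere. If (a) does not hold, then continuity of $\Pi$ gives Assumption~\ref{as:rank} on every compact $\mathcal{S}_y$. For these manifolds, Assumption~\ref{as:rank} therefore excludes only pairs $(G,\Y)$ that admit a counterexample.

\begin{example}[One problem for all penalties]
Let $f=g=h=0$, $\Y=\{0\}\times\R$, $G=(1\ \ 0)$ and $F(x)=(11x-3x^3)/8$. Here $L_H=0$, every $\kappa>0$ is admissible, and the construction applies with $\mu=\rho/2$. For every $\rho>0$, Algorithm 1 with $\beta_k=\rho/8$ has the orbit
\[
x_k=(-1)^k,\qquad y_k=0,\qquad\lambda_k=(-1)^k\rho/2 .
\]
Since $|r_k|=1$, no iterate is an $\epsilon$-KKT point for any $\epsilon<1$.
\end{example}

\begin{example}[The threshold needs the tangential constant]
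Let $G=(1\ \ 0)$, and let $\Y$ be the line spanned by $(s,\sqrt{1-s^2})$ with $s=1/12$. Then \eqref{oldrank} holds with $\sigma=1$, whereas Assumption~\ref{as:rank} holds with $\sigma=1/12$. Take $\theta=L_h=\kappa=\theta_0$. With $\sigma=1$, condition \eqref{rho} would allow $\rho=128\theta_0$. But then $\rho s^2<\theta_0$, and case (b) gives an infeasible cycle.
\end{example}

\section{Conclusions}

The $\mathcal{O}(\epsilon^{-2})$ complexity of iL-ADMM follows from one sweep with a frozen multiplier, one projected optimality condition and one summation. For $\Y=\R^p$, this proves the theorem of \cite{EN} under its original hypotheses and with a smaller constant. For a constrained second block, it proves the theorem with $\sigma$ measured on the tangent spaces of $\Y$. The cycles of Section~\ref{sec:ex} show that this correction is needed both in the hypothesis and in the penalty threshold.

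\end{document}
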